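\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1 (Informal)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ANN}{k\textup{-ANN}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{Real-Time Personalization with Simple Transformers:\\ The Optimal Dependence on Accuracy and Attention Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A recommender built on one self-attention layer must choose, for each arriving user, at most $k$ out of $n$ items whose rewards depend on one another. An, Li, Nemala and Visotsky (2025) gave an approximation algorithm for this problem with runtime sub-linear in $n$. It relies on a low non-negative rank approximation of the attention matrix. Its ranking phase takes time exponential in a power of $1/\epsilon$, and its dependence on the size $B$ of the attention logits is left unspecified.

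We determine the optimal dependence on both parameters in every fixed key--query dimension $d\ge2$. With no rank assumption and $\tau$ distinct reward functions, our ranking phase takes time $\tau k^3e^{O(H)}$, where
\[
H=\frac{L^{d+1}\,(1+B/L)^{(d-1)/2}}{\log^d(2+L/B)},\qquad L=\big\lceil\log(2B/\epsilon)+\min\{B,\log k\}\big\rceil .
\]
For bounded logits this is quasi-polynomial in $1/\epsilon$. Under the Exponential Time Hypothesis, the exponent $H$ is optimal up to a constant factor, whether $B$ is constant, exponential in $L$, or in between. Under the non-uniform version of the hypothesis, it remains optimal for data structures of comparable size built with unlimited offline computation.
\end{abstract}

\section{Introduction}

The value of a recommendation depends on what is shown next to it. Self-attention can learn such effects from data, but the learned model must then be optimized over a large catalog each time a user arrives. \citet{an} formalized this task for \emph{simple transformers}, which have a single attention layer. They proved that it can be solved approximately in time sub-linear in the catalog size.

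\paragraph{The Cost of Ranking.} Their algorithm first retrieves a small pool of candidates by nearest-neighbor search, and then ranks, which here means choosing a slate from the pool. Let $d$ be the key--query dimension and $\tau$ the number of distinct reward functions. Suppose the attention matrix is within relative error $\gamma$ of a matrix with a known non-negative factorization of rank $r_+$. Their Theorem 1 bounds the ranking time by
\begin{equation}\label{eq:old}
O\big(\epsilon^{-2dr_+^2/\epsilon}(1+\gamma)^{r_+}(\tau k)^{r_+^2/\epsilon}\big),
\end{equation}
with the norms of the queries and keys treated as constants. For a general model and $\gamma=\Theta(\epsilon)$, their Corollary 1 supplies $r_+=\Theta(\epsilon^{-4d})$. The exponent of $k$ in \eqref{eq:old} is then of order $\epsilon^{-8d-1}$. This is the best published bound that we know of, and it leaves two questions.
\begin{enumerate}
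\item \textbf{Accuracy:} How fast must the runtime grow as $\epsilon$ tends to zero?
\item \textbf{Attention Scale:} How fast must it grow as the logits increase and attention becomes sharp?
\end{enumerate}

\subsection{Our Contributions}
One expression, the exponent $H$ of the abstract, answers both questions.

\paragraph{A Faster Algorithm.} We keep the retrieval phase of An et al.\ and replace the ranking phase.
\begin{informal}
Fix $d\ge2$. With no rank assumption, a slate of value at least $\OPT-\epsilon k$ can be found for $1$-Lipschitz rewards using $O(\tau(B/\epsilon)^{2d})$ nearest-neighbor queries and $\tau k^3e^{O(H)}$ further operations.
\end{informal}
For bounded logits, the ranking time is
\begin{equation}\label{eq:bounded}
\tau k^3\exp\left(O\left(\frac{\log^{d+1}(1/\epsilon)}{(\log\log(1/\epsilon))^d}\right)\right)\qquad(\epsilon\to0).
\end{equation}
The exponent of $k$ is thus an absolute constant, and the logarithm of the runtime is polylogarithmic in $1/\epsilon$ where it was polynomial.

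\paragraph{A Matching Lower Bound.} Under the Exponential Time Hypothesis (ETH), $H$ cannot be replaced by $o(H)$ (Proposition~\ref{prop:lb}). In particular, the exponent in \eqref{eq:bounded} is optimal, including its $\log\log$ factor, and there is no fully polynomial scheme even for $d=2$ and $B=1$. The power $B^{(d-1)/2}$ is already necessary at constant accuracy with a single ReLU reward (Proposition~\ref{prop:relu}).

\subsection{Literature Review}

\paragraph{Optimization with Low-Rank Structure.} The problem, the retrieval phase, and the idea of linearizing by guessing attention numerators and denominators come from \citet{an}. Enumerating the values of a few linear forms is a standard approach to low-rank objectives \citep{mittal,alon}. Our dynamic program follows the rounding approach to knapsack \citep{ibarra}, in coordinates given by a barycentric spanner \citep{awerbuch}.

\paragraph{Approximating Attention.} Low-degree expansions of exponential kernels underlie the fast Gauss transform \citep{greengard} and fast attention \citep{alman}. \citet{gupta} expand only on keys whose logits are close to the row maximum, and we use this device. \citet{huang} organize such query--key pairs into blocks. \citet{sui} bound the approximation rank of attention, in the row-wise $\ell_1$ norm, by $O((1+B/\epsilon^2)^{d/2})$, with exponent $(d-1)/2$ for queries on a sphere. These works concern a given set of keys. In our problem the keys in play, and hence the row maxima, depend on the slate being chosen.

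\paragraph{Convex Approximation.} The exponent $(d-1)/2$ is classical in polytope approximation \citep{dudley,bronshteyn}. Our covering lemma adapts the argument of \citet{arya}, which pairs Macbeath regions with polar regions through their volume product. We prove the version we need in full.

\section{Model}

\subsection{Simple Transformers}
Item $i\in[n]$ has a query $q_i\in\R^d$, a key $k_i\in\R^d$, a value $v_i\in\R^{d_v}$, and a non-decreasing reward function $f_i:\R\to\R$. These data form the \emph{catalog}, which is known offline. A user is a vector $u\in\R^{d_v}$, and we write $z_i=v_i^\top u$. When the set $S$ is shown, the attention output of item $i\in S$ is
\[
y_i(S)=\frac{\sum_{j\in S}e^{q_i^\top k_j}z_j}{\sum_{j\in S}e^{q_i^\top k_j}} .
\]
Multiplying all queries by a constant and dividing all keys by it changes nothing. So we assume $\|k_i\|_2\le1$ and $\|q_i\|_2\le B$, where $B\ge1$. We also normalize $|z_i|\le1$. If instead $|z_i|\le\nu$ with $\nu>1$, replace $\epsilon$ by $\epsilon/\nu$ in the runtimes.

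\subsection{Optimization}
A \emph{slate} is a set of at most $k\le n$ items. The problem, in the form used by \citet[Observation 2]{an}, is
\[
\OPT=\max_{|S|\le k}F(S),\qquad F(S)=\sum_{i\in S}f_i(y_i(S)),\qquad F(\emptyset)=0 .
\]
As they do, we describe the rewards by functions $0\le g\le1$ and $h\ge0$ such that $f_i(y-\epsilon)\ge(1-g(\epsilon))f_i(y)-h(\epsilon)$ for all $i$ and $y$. It is convenient to compete with
\begin{equation}\label{eq:opteps}
\OPT_\epsilon:=\max_{|S|\le k}\sum_{i\in S}f_i(y_i(S)-\epsilon)\ \ge\ (1-g(\epsilon))\OPT-kh(\epsilon).
\end{equation}

An \emph{$\epsilon$-approximate $k$-nearest neighbor oracle} preprocesses a set of value vectors. Given $u$, it returns $k$ distinct items, the $j$-th of which has inner product with $u$ at least the $j$-th largest inner product minus $\epsilon$. Its expected amortized runtime on $n$ vectors is $\ANN(n,d_v,k,\epsilon)$, assumed non-decreasing and concave in $n$.

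Arithmetic operations, rounding, and evaluations of $f_i$ have unit cost. Logarithms are natural, and $d\ge2$ is fixed (pad with a zero coordinate if $d=1$). Hidden constants depend only on $d$ unless stated otherwise. For $\epsilon\in(0,1/2]$, put
\[
L=\big\lceil\log(2B/\epsilon)+\min\{B,\log k\}\big\rceil,\qquad
H=H(B,L)=\frac{L^{d+1}(1+B/L)^{(d-1)/2}}{\log^d(2+L/B)} .
\]
Changing $B$ or $L$ by a constant factor changes $H$ by at most a constant factor.

\subsection{Hardness}\label{sec:hard}
ETH asserts that, for some $c>0$, 3\textsc{Sat} on $N$ variables cannot be decided in time $O(2^{cN})$. Non-uniform ETH asserts the same for circuit size.

\paragraph{Hardness at Every Scale.} A \emph{schedule} is a polynomial-time computable sequence of integers with $B_1=1$ and $B_\ell\le B_{\ell+1}\le2B_\ell$. Schedules allow the logit bound to stay constant, to grow exponentially, or to grow at an intermediate rate.

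\begin{proposition}\label{prop:lb}
For every schedule there is a sequence of catalogs, slate sizes and accuracies, indexed by $\ell$, with $B=B_\ell$, $\log(1/\epsilon)=\Theta(\ell)$ and $L=\Theta(\ell)$. The catalogs have bit length $2^{O(\ell)}$, unit value vectors, and $1$-Lipschitz rewards with at most two linear pieces. For some $c>0$ the following hold.
\begin{enumerate}
\item[(a)] Under ETH, no algorithm finds a slate of value at least $\OPT-\epsilon k$ on these catalogs, for every user with $\|u\|_2\le1$ and bit length $2^{O(\ell)}$, in time $2^{O(\ell)}e^{cH}$.
\item[(b)] Under non-uniform ETH, this remains true if each catalog may be preprocessed, in unlimited time, into a data structure of $e^{cH}$ bits.
\end{enumerate}
\end{proposition}

\paragraph{Hardness at Constant Accuracy.} The catalogs above use many reward functions and a small $\epsilon$. Neither is needed to force the power of $B$.

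\begin{proposition}\label{prop:relu}
Under ETH there is $\epsilon_0>0$ such that, for every $\xi>0$, no algorithm finds a slate of value at least $\OPT-\epsilon_0k$ in time $n^{O(1)}\exp(B^{(d-1)/2-\xi})$. This holds even if $f_i(y)=\max\{y,0\}$ for all $i$, $d_v=1$, and $k\le B^{O(1)}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:hard}.

\section{Main Result}

\begin{theorem}\label{thm:main}
Fix $d\ge2$, and let $\tau$ be the number of distinct functions among $f_1,\dots,f_n$. For every $\epsilon\in(0,1/2]$, the algorithm of Section~\ref{sec:alg} returns a slate of value
\[
\ALG\ \ge\ \OPT_\epsilon\ \ge\ (1-g(\epsilon))\OPT-kh(\epsilon).
\]
Its expected amortized runtime is
\[
O\Big((B/\epsilon)^{2d}\,\tau\,\big(\ANN(n/\tau,d_v,k,\epsilon/10)+kd_v\big)\Big)+\tau k^3e^{O(H)} .
\]
Apart from the nearest-neighbor oracle, the algorithm is deterministic.
\end{theorem}

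We comment on the guarantee and on its relation to \eqref{eq:old}.
\begin{itemize}
\item \emph{Optimality.} For $1$-Lipschitz rewards we get $\ALG\ge\OPT-\epsilon k$. Take an exact scan as the oracle. On rational inputs with piecewise-linear rewards, the bit complexity is then polynomial in the input length times $e^{O(H)}$, preprocessing included. Proposition~\ref{prop:lb} matches this.

\item \emph{The guarantee.} An et al.\ have an additional loss of $\epsilon k$ and losses depending on $\gamma$. Ours has neither. For logistic and softplus rewards, $f(y-\epsilon)\ge e^{-\epsilon}f(y)$, so $\ALG\ge(1-\epsilon)\OPT$.

\item \emph{Bounded logits.} For constant $B$, ranking takes time $\tau k^3n^{o(1)}$ whenever
\[
\log(1/\epsilon)=o\big((\log n)^{1/(d+1)}(\log\log n)^{d/(d+1)}\big).
\]
For a general model, \eqref{eq:old} is sub-linear only if $1/\epsilon=O((\log n)^{1/(8d+1)})$.

\item \emph{Sharp attention.} For constant $\epsilon$ and $k\le B^{O(1)}$, we have $H=O(B^{(d-1)/2}\log^{(d+3)/2}B)$ as $B\to\infty$. By Proposition~\ref{prop:relu}, the power of $B$ is optimal.

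\item \emph{Earlier hardness results.} The knapsack reduction of An et al.\ rules out a fixed power of $k$ for purely multiplicative guarantees. Its rewards have slopes that grow with the knapsack data, so $h(\epsilon)$ is large there and no conflict arises.

\item \emph{A supplied low-rank approximation.} If the matrix required by \eqref{eq:old} is available, the last step of our algorithm can use it directly. This gives a comparison in the original parameters, proved in Appendix~\ref{app:finish}.
\end{itemize}

\begin{proposition}\label{prop:rank}
Let $W=\mathrm{softmax}(QK^\top)$, where $Q$ and $K$ have rows $q_i^\top$ and $k_i^\top$. Suppose we are given $W'$ of rank at most $r$ with $1-\gamma\le W_{ij}/W'_{ij}\le1+\gamma$ for all $i,j$, where $\gamma\le1/2$. Then value $\OPT_{\epsilon+4\gamma}$ can be attained with ranking time $\tau k^3(e^B/\epsilon)^{O(dr)}$. Here $d$ is arbitrary and the hidden constant is absolute.
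\end{proposition}

\section{Algorithm and Proof of Main Theorem}\label{sec:alg}
Put $\delta=\epsilon/10$ and $m=\lceil(21B/\epsilon)^d\rceil$. Note that $\log m$ and $\log(1/\delta)$ are $O(L)$.

\subsection{Phase One (Retrieval)}\label{sec:one}
Offline, greedily choose a maximal $\delta$-separated subset $\cQ$ of the queries and a maximal $(\delta/B)$-separated subset $\cK$ of the keys. By comparing volumes, each has at most $m$ points. Let $\bar q_i\in\cQ$ and $\bar k_i\in\cK$ be nearest to $q_i$ and $k_i$. A \emph{cell} consists of the items with the same triple $(\bar q_i,\bar k_i,f_i)$. Build an oracle for each cell.

When a user arrives, query each cell with accuracy $\delta$, keeping the whole cell if it has at most $k$ items. Let $I$ be the union of the answers, so $|I|\le\tau km^2$. For $i\in I$, let $\bar z_i$ be $z_i$ rounded toward zero to a multiple of $\delta$. For $S\subseteq I$, let $\bar y_i(S)$ be $y_i(S)$ computed from the rounded queries, keys and values.

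\begin{proposition}[Phase One]\label{prop:one}
This phase runs within the first term of the runtime in Theorem~\ref{thm:main}. Moreover:
\begin{enumerate}
\item[(a)] $|\bar y_i(S)-y_i(S)|\le3\delta$ whenever $i\in S\subseteq I$.
\item[(b)] For every slate $S^*$ there is an injection $\psi:S^*\to I$ such that $f_{\psi(i)}=f_i$ and $\bar y_{\psi(i)}(\psi(S^*))\ge y_i(S^*)-4\delta$ for all $i\in S^*$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:one}.

\subsection{Phase Two (Ranking)}
\begin{proposition}[Phase Two]\label{prop:two}
In time $\tau k^3e^{O(H)}$ one can find a slate $S\subseteq I$ such that, for every slate $S'\subseteq I$,
\[
\sum_{i\in S}f_i(\bar y_i(S)-3\delta)\ \ge\ \sum_{i\in S'}f_i(\bar y_i(S')-5\delta).
\]
\end{proposition}

Put $M=(1+B/L)^{(d-1)/2}$. The algorithm and its proof, given in Appendix~\ref{app:two}, have four steps.
\begin{enumerate}
\item \textbf{Covering the Queries.} For any set of keys, the queries fall into $O(M)$ classes. Within a class, all queries roughly agree on how far each key is below the best key (Lemma~\ref{lem:cover}).
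\item \textbf{Guessing the Outline of the Slate.} We guess $O(M)$ keys of the slate that nearly attain every row maximum, and discard all keys that would greatly exceed them. There are $e^{O(ML)}$ guesses. For the right one, every normalized denominator is at least $e^{-O(L)}$ (Lemma~\ref{lem:guess}).
\item \textbf{Low-Rank Approximation.} On the surviving keys, one Taylor expansion per class gives a matrix of rank $O(H/L)$ with entry-wise error $e^{-\Theta(L)}$ (Lemma~\ref{lem:rank}).
\item \textbf{Dynamic Programming.} All attention outputs are now determined approximately by $O(H/L)$ integers of $O(L)$ bits each. For each choice of these integers the objective is additive, and we maximize it by dynamic programming (Lemma~\ref{lem:dp}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ attain $\OPT_\epsilon$, let $S'=\psi(S^*)$, and let $S$ be the output of Phase Two. By monotonicity of the rewards and Propositions~\ref{prop:one} and~\ref{prop:two},
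\[
F(S)\ge\sum_{i\in S}f_i(\bar y_i(S)-3\delta)\ge\sum_{i\in S'}f_i(\bar y_i(S')-5\delta)\ge\sum_{i\in S^*}f_i(y_i(S^*)-9\delta)\ge\OPT_\epsilon .
\]
Now apply \eqref{eq:opteps} and add the runtimes of the two phases.
\end{proof}

\section{Conclusion}
In fixed dimension, and assuming ETH, the cost of personalization with a simple transformer is $e^{\Theta(H)}$ up to factors polynomial in the input. The exponent counts the bits needed to describe how a slate responds to all queries. The algorithm enumerates such descriptions, and the lower bound stores a truth assignment in one.

The constant-factor match is proved for $\log(1/\epsilon)=\Theta(L)$ and many reward functions. We do not know whether it holds for one common reward function. At constant accuracy we determine the power of $B$, but not the logarithmic factors. The constants depend on $d$, and we make no claim about empirical performance.

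\appendix

\section{Proofs in Section~\ref{sec:hard}}\label{app:hard}

We first construct a large attention matrix that can be inverted with $O(\ell)$ bits of precision. Below, $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

\begin{lemma}\label{lem:cond}
Let $\ell\ge1$ and $1\le B\le2^\ell$ be integers. In time $2^{O(\ell)}$ one can construct $r=\Theta(H(B,\ell)/\ell)$ queries $\hat q_a$ of norm at most $B$, $r$ keys $\hat k_b$ of norm at most $1$, and an integer $\kappa=2^{O(\ell)}$, with the following properties. All coordinates are rationals of $O(\ell)$ bits, and the row-stochastic matrix $P_{ab}=e^{\hat q_a^\top\hat k_b}/\sum_{b'}e^{\hat q_a^\top\hat k_{b'}}$ satisfies $\|P^{-1}\|_\infty\le\kappa$.
\end{lemma}

\begin{proof}
Put $B_0=B/(d+3)^2$, $\beta=\min\{B_0,\ell\}$, $\rho=\beta/B_0$, and $p=\lceil\ell/\log(2+\ell/B)\rceil$. Let $A>2$ be a constant chosen below. By normalizing a grid on a face of the cube, obtain a nonempty set $\Omega$ of $\Theta(\rho^{-(d-1)/2})$ unit vectors at pairwise distance at least $A\sqrt\rho$. Complete each $\omega\in\Omega$ to an orthonormal basis $\omega,e_2,\dots,e_d$. For $a,b\in\{0,1/p,\dots,(p-1)/p\}^d$, define
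\[
q_{\omega,a}=B_0\Big((1+a_1)\omega+\sqrt\rho\sum_{j\ge2}a_je_j\Big),\qquad
x_{\omega,b}=(1+\rho b_1)\omega+\sqrt\rho\sum_{j\ge2}b_je_j .
\]
The queries are the vectors $(d+3)q_{\omega,a}$ and the keys are the vectors $x_{\omega,b}/(d+3)$. They meet the norm bounds with room to spare, and $r=|\Omega|p^d$ has the stated order. Let $E$ be the matrix with entries $\exp(q_{\omega,a}^\top x_{\omega',b}-B_0(1+a_1))$. Then $P$ is $E$ with its rows normalized.

\emph{Diagonal blocks.} For $\omega=\omega'$ the entry is $e^{\beta b_1}e^{\beta a^\top b}$. Up to column factors in $[1,e^\beta]$, the block is the $d$-th tensor power of the Vandermonde matrix $(\xi_i^j)_{0\le i,j<p}$ with nodes $\xi_i=e^{\beta i/p^2}$. The entries of its inverse are coefficients of Lagrange polynomials, as in \citet{gautschi}. Since $|\xi_i-\xi_j|\ge|i-j|\beta/p^2$, they are bounded in absolute value by
\[
\max_i\prod_{j\ne i}\frac{1+\xi_j}{|\xi_i-\xi_j|}
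\le\max_i\frac{e^\beta(2p^2/\beta)^{p-1}}{i!\,(p-1-i)!}
\le e^\beta\Big(\frac{4ep}{\beta}\Big)^{p-1}\le e^{O(\ell)} .
\]
The last step uses $p/\beta=O(1+\ell/B)$ and $p-1\le\ell/\log(2+\ell/B)$. So the block-diagonal part of $E$ has an inverse of norm at most $e^{C\ell}$, with $C$ independent of $A$. Increasing $C$, still independently of $A$, we also have $r\le e^{C\ell}$.

\emph{Other blocks.} If $\omega\ne\omega'$, let $\zeta=\|\omega-\omega'\|_2\ge A\sqrt\rho$. Since $\zeta\le2<A$, we have $\rho<1$ and hence $\beta=\ell$. A vector $w\perp\omega$ satisfies $|w^\top\omega'|\le\zeta\|w\|_2$, and likewise with $\omega,\omega'$ exchanged. Expanding the inner product gives
\[
\frac{q_{\omega,a}^\top x_{\omega',b}}{B_0}\le1+a_1+2\rho-\frac{\zeta^2}2+4\sqrt{d\rho}\,\zeta+d\rho\le1+a_1-\frac{\zeta^2}4
\]
for large $A$. These entries of $E$ are therefore at most $e^{-A^2\ell/4}$.

Choose $A$ so that the off-diagonal blocks together have norm at most $e^{-C\ell}/2$. A Neumann series gives $\|E^{-1}\|_\infty\le2e^{C\ell}$. The row sums of $E$ are at most $re^{(d+1)\ell}$, so $\|P^{-1}\|_\infty\le e^{O(\ell)}$. Rounding the coordinates to sufficiently many, but $O(\ell)$, bits at most doubles this bound.
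\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
We reduce from positive 1-in-3 \textsc{Sat}: decide whether $N$ equations of the form $x+x'+x''=1$ have a $0/1$ solution. By the sparsification lemma \citep{ipz} and the linear-size reduction of \citet{schaefer}, ETH gives $c_1>0$ such that this cannot be decided in time $O(2^{c_1N})$. Non-uniform ETH gives the same bound for circuits.

Take the least $\ell$ for which Lemma~\ref{lem:cond}, with $B=B_\ell$, gives $r\ell\ge2N$. The quantity $H(B_\ell,\ell)$ changes by a bounded factor when $\ell$ increases by one, and $H(B_\ell,\ell)/\ell\to\infty$. Hence $r\ell=\Theta(N)$ and $\ell=o(N)$.

Add equations on fresh variables until there are exactly $r\ell$ equations. Split them into $r$ blocks of $\ell$ equations, indexed by $b$. Split the variables that occur into $r$ nonempty blocks of at most $3\ell$ variables, indexed by $a$. Let $\mu_a\ge1$ be the total number of occurrences of variables of block $a$.

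The plan is to store the assignment of block $a$ in the attention output at query $a$. The equations of block $b$ will be checked, as in the usual subset-sum reduction, by the digits of the total value placed on key $b$.

\paragraph{The catalog.} We postpone the normalization of values to the end. Put
\[
t=3\ell+2,\quad k=rt,\quad Z=k4^\ell,\quad\theta=\frac1{2k},\quad\eta=\frac1{8k^2\kappa8^\ell},\quad\Gamma=\frac\eta{2k^2}.
\]
Every item has one of the $r$ queries, one of the $r$ keys, a \emph{weight}, and a \emph{base reward}. For each key $b$ there are three kinds of items.
\begin{itemize}
\item One \emph{guard}, with query $b$, weight $-Z(2^{t-1}-1)-\sum_{e=0}^{\ell-1}4^e$, and base reward $R+\min\{y,0\}$.
\item \emph{Writers}, which belong to slot $0$ and have query $1$ and base reward $0$. There is one of weight $Z+\xi$ for each multiple $\xi$ of $\Gamma/(4k)$ with $|\xi|\le1/(4k)$.
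\item \emph{Readers}, one for each query $a\in[r]$, slot $j\in[3\ell]$, label $\lambda\in\{0,\dots,8^\ell-1\}$, bit $\chi\in\{0,1\}$, and $\mu\in[k]$. The weight is $Z2^j+\chi4^{\lfloor(j-1)/3\rfloor}$ and the base reward is $(\theta t/\mu)(y-|y-\eta\lambda|)$.
\end{itemize}
Let $w_*=2^{O(\ell)}$ be an integer bound on the absolute weights, and set $R=rw_*+k+1$. Let $\pi_b=\sum_aP_{ab}$. The reward of an item with key $b$ and weight $w$ is its base reward minus the constant $\theta\pi_bw$.

All rewards are non-decreasing and $1$-Lipschitz, with at most two pieces. Each reader's base reward is at most $\eta8^\ell$. There are $n=2^{O(\ell)}$ items, and none depends on the equations. Let $d_v=n$ and let the $v_i$ be the standard basis, so that $z_i=u_i$.

\paragraph{The user.} Identify slots $3e+1,3e+2,3e+3$ of key $b$ with the three variable occurrences in equation $e\in\{0,\dots,\ell-1\}$ of block $b$. Read a label as a binary assignment to a variable block. A reader is \emph{active} if its query $a$ is the block of the variable $x$ in its slot, $\chi$ is the value that $\lambda$ gives to $x$, and $\mu=\mu_a$. All guards and writers are active. Set $z_i$ equal to the weight for active items, and $z_i=-kw_*$ for all others.

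For a nonempty slate $S$, let $n_b$ count its items with key $b$, and let $s_b$ be the sum of their values $z_i$. Every item with query $a$ has output
\[
y_a=(Ps)_a/(P\mathbf n)_a,\qquad\mathbf n=(n_1,\dots,n_r).
\]
Since $z_i$ never exceeds the weight of $i$, the subtracted constants contribute at most $-\theta\sum_a(Ps)_a$ to $F(S)$. Equality holds if all items of $S$ are active.

Call $S$ \emph{regular} if it consists of all guards and exactly one active item from every slot of every key. Then $(P\mathbf n)_a=t$, and exactly $\mu_a$ readers have query $a$. The terms linear in $y_a$ cancel, leaving
\begin{equation}\label{eq:regular}
F(S)=rR+\sum_a\Big(\min\{y_a,0\}-\frac{\theta t}{\mu_a}\sum_{\substack{\text{readers }i\in S\\ \text{with query }a}}|y_a-\eta\lambda_i|\Big).
\end{equation}

\paragraph{If the equations are solvable, then $\OPT\ge rR-\Gamma/2$.} Let $\lambda_a$ encode a solution on block $a$. Choose all guards and, in every reader slot, the active reader carrying the corresponding label. At each key, the weights of these items sum to $-Z$.

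The vector $s^*=t\eta P^{-1}(\lambda_1,\dots,\lambda_r)^\top$ has $\|s^*\|_\infty\le t\eta\kappa8^\ell\le1/(8k)$. So we can add one writer per key to obtain $\|s-s^*\|_\infty\le\Gamma/(4k)$. The resulting slate is regular, and $|y_a-\eta\lambda_a|\le\Gamma/(4kt)$. As $\theta t\le1$, \eqref{eq:regular} gives $F(S)\ge rR-r\Gamma/(2kt)\ge rR-\Gamma/2$.

\paragraph{If $F(S)>rR-\Gamma$, then the equations are solvable.} Apart from the bonus $R$, each item earns at most $\theta rw_*+1$. A slate missing a guard thus has value at most $rR-1$. So $S$ contains all guards, and $1\le(P\mathbf n)_a\le k$ for every $a$.

If $(Ps)_a<0$, then $y_a\le(Ps)_a/k=2\theta(Ps)_a$. For either sign, therefore, $\min\{y_a,0\}-\theta(Ps)_a\le-\theta|(Ps)_a|$. Summing over $a$,
\[
F(S)\le rR-\theta\|Ps\|_1+k\eta8^\ell\le rR-\frac{\|s\|_\infty}{2k\kappa}+\frac1{8k\kappa}.
\]
Since $\Gamma\le1/(8k\kappa)$, we conclude that $\|s\|_\infty<1/2$. An inactive item with key $b$ would give $s_b\le-w_*$, so all items of $S$ are active.

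Fix a key $b$. The writers' offsets $\xi$ sum to at most $1/4$ in absolute value. The rest of $s_b$ is an integer, so it is zero:
\[
Z\Big(\sum_i2^{j_i}-(2^{t-1}-1)\Big)+\Big(\sum_{\text{readers }i}\chi_i4^{\lfloor(j_i-1)/3\rfloor}-\sum_{e=0}^{\ell-1}4^e\Big)=0 .
\]
Here $i$ runs over the non-guard items of $S$ with key $b$, and $j_i$ is the slot of $i$. The second bracket has absolute value less than $Z$, so both brackets vanish.

Writing $2^{t-1}-1$ as a sum of powers of two takes at least $t-1$ terms, and only the binary expansion uses exactly $t-1$. This holds at every key, and $|S|\le rt$. Hence $S$ is regular. The first sum in the second bracket is now a base-$4$ expansion with digits at most $3$. So in every equation, exactly one of the three readers has $\chi=1$.

Finally, two readers with the same query $a$ and different labels would cost at least $\theta t\eta/\mu_a\ge\Gamma$ in \eqref{eq:regular}, where every term of the sum is non-positive. So the labels agree within each variable block, and they define a solution.

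\paragraph{Completing the reduction.} Round the constants $\theta\pi_bw$ to $O(\ell)$ bits, changing the value of any slate by at most $\Gamma/20$. Put $U=nkw_*$, and replace $u$ by $u/U$ and $f_i(y)$ by $f_i(Uy)/U$. Now $\|u\|_2\le1$, slopes are unchanged, and the objective is divided by $U$. Set $\epsilon=\Gamma/(10kU)$. Then $\log(1/\epsilon)=\Theta(\ell)$, $L=\Theta(\ell)$ and $H=\Theta(N)$.

In the original units, a slate within $\epsilon k$ of optimal has value at least $rR-0.65\Gamma$ if the equations are solvable. Otherwise its value is at most $rR-0.95\Gamma$. Evaluating it to within $\Gamma/20$ takes time $2^{O(\ell)}$ and decides the instance.

An algorithm as in (a) would therefore solve 1-in-3 \textsc{Sat} in time $2^{o(N)}e^{O(cN)}$, which is impossible for small $c$. For (b), the catalog depends only on $N$, so its data structure can be built into a circuit. The circuit has size polynomial in the query time and the size of the structure, which is again impossible for small $c$.
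\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
We use the following consequence of sparsification, the quasi-linear PCP theorem \citep{dinur}, and the linear-size gap reductions of \citet{py}. Under ETH there is $\epsilon_1>0$ such that, for every $\xi'>0$, \textsc{Max-Cut} on multigraphs with $N$ edges cannot be approximated to additive error $\epsilon_1N$ in time $\exp(O(N^{1-\xi'}))$.

Let the vertices be $1,\dots,p$, none isolated. Choose unit vectors $\omega_0,\dots,\omega_p$ at pairwise distance $\Omega(N^{-1/(d-1)})$. For $a=0,\dots,p$, create an \emph{anchor} with query $B\omega_0$, key $\omega_a$ and value $1$. For each orientation $a\to b$ of each edge, create an \emph{arc} with query $B\omega_a$, key $\omega_b$ and value $-1$. Set $u=1$ and $k=n=p+1+2N\le5N$.

Choose $B=\Theta(N^{2/(d-1)}\log N)$ so that $B\omega_a^\top\omega_b\le B-3\log n$ for $a\ne b$. If a slate contains an item with key $\omega_a$, then the output at query $B\omega_a$ is within $2/n^2$ of the mean value of its items with that key.

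Given a slate $S$, let $T$ be the set of heads of its arcs. At a key in $T$ the mean value is at most zero, so an arc with tail in $T$ earns at most $2/n^2$. Every other arc of $S$ enters $T$ from outside, and every item earns at most $1$. Hence $F(S)\le p+1+\mathrm{cut}(T)+2/n$.

Conversely, for any vertex set $T$, all anchors together with all arcs entering $T$ from outside earn at least $p+1+\mathrm{cut}(T)-2/n$. So a slate within $\epsilon_0k$ of optimal yields a cut within $5\epsilon_0N+4/n$ of optimal. Rounding the vectors to $O(\log N)$ bits adds only $o(1)$ to this error. Take $\epsilon_0=\epsilon_1/6$, and note that $B^{(d-1)/2-\xi}=O(N^{1-\xi'})$ for some $\xi'>0$.
\end{proof}

\section{Proofs in Section~\ref{sec:one}}\label{app:one}

\begin{lemma}\label{lem:perturb}
If each of the positive weights in a weighted average of numbers $z_j\in[-1,1]$ is multiplied by $e^{\xi_j}$ with $|\xi_j|\le\zeta$, then the average changes by at most $\zeta$.
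\end{lemma}
\begin{proof}
Multiply the weights by $e^{t\xi_j}$ for $t\in[0,1]$. The derivative of the average in $t$ is the covariance of $z$ and $\xi$ under the normalized weights. By Cauchy--Schwarz, it is at most $\zeta$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
For each of the at most $m^2$ pairs in $\cQ\times\cK$, there are at most $\tau$ cells, of total size at most $n$. By concavity and monotonicity, querying them costs at most $\tau\cdot\ANN(n/\tau,d_v,k,\delta)$. Computing the $\bar z_i$ costs $O(d_v|I|)$.

We have $|q_i^\top k_j-\bar q_i^\top\bar k_j|\le\delta+B\cdot\delta/B=2\delta$. By Lemma~\ref{lem:perturb}, rounding queries and keys changes an output by at most $2\delta$. Rounding values changes it by at most $\delta$. This proves (a).

For (b), within each cell map the item of $S^*$ with the $j$-th largest value to the oracle's $j$-th answer. Use the identity in cells kept whole. The map preserves $\bar q_i$, $\bar k_i$ and $f_i$, and $\bar z_{\psi(i)}\ge z_i-2\delta$. Rounding queries and keys loses a further $2\delta$.
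\end{proof}

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
For a finite nonempty subset $X$ of the unit ball, define the gap
\[
\Delta_X(q,x)=\max_{x'\in X}q^\top x'-q^\top x .
\]
For $J\subseteq\cK$, let $W^J\in(0,1]^{\cQ\times J}$ have entries $W^J_{qx}=e^{-\Delta_J(q,x)}$. Attention outputs do not change when a row of weights is rescaled. So $W^J$ gives the outputs $\bar y_i(S)$ for every slate whose rounded keys lie in $J$.

\subsection{Step 1: Covering the Queries}
Let $\Lambda=6d+9$. Call $q$ and $q'$ \emph{$X$-similar} if
\[
\Lambda^{-1}\le\frac{L+\Delta_X(q,x)}{L+\Delta_X(q',x)}\le\Lambda\qquad\text{for all }x\in X .
\]

\begin{lemma}\label{lem:cover}
There is $M_0=O(M)$, independent of $X$, such that any family of vectors of norm at most $B$, no two of them $X$-similar, has at most $M_0$ members.
\end{lemma}

\begin{proof}
Divide the vectors by $L$. Their norms are then at most $B/L$, and similarity compares the functions $1+\Delta_X(q,\cdot)$. For $\|q\|_2\le1$ this function lies in $[1,3]$, so at most one member has such a norm. We show that for each $t\ge1$ there are $O(t^{(d-1)/2})$ members with $t\le\|q\|_2\le2t$. Summing over $t=1,2,4,\dots$ up to $B/L$ then proves the lemma, because $d\ge2$.

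Let $\mathbb B$ be the unit ball and $\cP=\operatorname{conv}(X)+t^{-1}\mathbb B\subseteq2\mathbb B$. For $q$ in the shell and $x\in\cP$, put
\[
\Delta_q(x)=\max_{x'\in\cP}q^\top x'-q^\top x,\qquad G_q(x)=1+\Delta_q(x).
\]
We use the same notation for other vectors in place of $q$. On $X$ we have $G_q=1+\Delta_X(q,\cdot)+\|q\|_2/t$, which is between one and three times $1+\Delta_X(q,\cdot)$. So for two distinct members $q,q'$ of the shell,
\begin{equation}\label{eq:apart}
G_q\text{ and }G_{q'}\text{ are not within a factor }2d+3\text{ of each other on all of }\cP .
\end{equation}

Let $x_q$ maximize $q^\top x$ over $\cP$, and let $C_q=\{x\in\cP:\Delta_q(x)\le1\}$. For every $x\in\cP$, convexity gives
\begin{equation}\label{eq:contract}
x^q:=x_q+\frac{x-x_q}{G_q(x)}\in C_q .
\end{equation}
The body $\cP$ contains a ball of radius $1/t$ touching its supporting hyperplane at $x_q$. Since $\|q\|_2\le2t$, the cap $C_q$ contains a ball of radius $1/(4t)$. By John's theorem, there are a point $c_q$ and an ellipsoid $E_q$ centered at the origin with $c_q+E_q\subseteq C_q\subseteq c_q+dE_q$. Define
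\[
A_q=c_q+\tfrac12E_q,\qquad U_q=\{q+w:\ |w^\top(x-x')|\le\tfrac12\text{ for all }x,x'\in C_q\}.
\]
The set $U_q-q$ contains $E_q^\circ/(4d)$, where $E_q^\circ$ is the polar ellipsoid. Hence
\begin{equation}\label{eq:product}
\vol(A_q)\vol(U_q)\ge\vol(\mathbb B)^2/(8d)^d .
\end{equation}

\emph{The sets $U_q$ are disjoint and have total volume $O(t^d)$.} Let $q+w\in U_q$ and $x\in\cP$. By \eqref{eq:contract}, $|w^\top(x_q-x)|\le G_q(x)/2$. Therefore
\[
\tfrac12G_q(x)\le1+(q+w)^\top(x_q-x)\le\tfrac32G_q(x).
\]
The left inequality and $G_q\ge1$ give $0\le\Delta_{q+w}(x_q)\le1/2$. Adding $\Delta_{q+w}(x_q)$ to the middle expression yields $G_{q+w}(x)$, so $G_q/2\le G_{q+w}\le2G_q$. If $U_q$ met $U_{q'}$, then $G_q$ and $G_{q'}$ would be within a factor $4$, contrary to \eqref{eq:apart}. Finally, the ball inside $C_q$ forces $\|w\|_2\le t$, so $U_q\subseteq3t\mathbb B$.

\emph{The sets $A_q$ are disjoint and have total volume $O(1/t)$.} Let $\varphi$ be an affine function that is non-negative on $C_q$. By symmetry of $E_q$, it differs from $\varphi(c_q)$ by at most $\varphi(c_q)$ on $c_q+E_q$. Thus $\varphi\le(d+1)\varphi(c_q)$ on $C_q$, and $\varphi\ge\varphi(c_q)/2$ on $A_q$.

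Suppose $A_q$ meets $A_{q'}$, and take $\varphi=\Delta_{q'}$. At a common point $\varphi\le1$, so $\Delta_{q'}\le2d+2$ on $C_q$. Since $\Delta_{q'}$ is affine and $\Delta_{q'}(x_q)\ge0$, \eqref{eq:contract} gives
\[
\Delta_{q'}(x)/G_q(x)\le\Delta_{q'}(x^q)\le2d+2\qquad(x\in\cP).
\]
So $G_{q'}\le(2d+3)G_q$. The reverse inequality follows by symmetry, contrary to \eqref{eq:apart}.

Each point of $C_q$ is within $1/t$ of a supporting hyperplane of $\cP$, and so within $1/t$ of $\partial\cP$. This inner boundary layer has volume at most $\operatorname{area}(\partial\cP)/t$. That is $O(1/t)$, as $\cP\subseteq2\mathbb B$ is convex.

By \eqref{eq:product} and Cauchy--Schwarz, the number of members in the shell is at most a constant times
\[
\sum_q\sqrt{\vol(A_q)\vol(U_q)}\le\Big(\sum_q\vol(A_q)\Big)^{1/2}\Big(\sum_q\vol(U_q)\Big)^{1/2}=O(t^{(d-1)/2}).\qedhere
\]
\end{proof}

For any $X\subseteq\cK$, a greedy pass over $\cQ$ therefore finds at most $M_0$ \emph{centers} such that every $q\in\cQ$ is $X$-similar to a center.

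\subsection{Step 2: Guessing the Outline of the Slate}
Put $\alpha=3^{-(\Lambda+1)L}$.

\begin{lemma}\label{lem:guess}
In time $e^{O(ML)}$ one can list a family $\mathcal J$ of nonempty subsets of $\cK$ with the following property. For every nonempty slate $S\subseteq I$, some $J\in\mathcal J$ contains the rounded keys of $S$ and satisfies
\[
\frac1{|S|}\sum_{j\in S}W^J_{q\bar k_j}\ge\alpha\qquad\text{for all }q\in\cQ .
\]
\end{lemma}

\begin{proof}
For every nonempty $A\subseteq\cK$ with $|A|\le M_0$, list
\[
J(A)=\Big\{x\in\cK:\ q^\top x\le\max_{a\in A}q^\top a+\Lambda L\ \text{ for all }q\in\cQ\Big\}.
\]
There are at most $(m+1)^{M_0}=e^{O(ML)}$ choices.

Let $X$ be the set of rounded keys of $S$. For each center $c$ for $X$, choose $x_c\in X$ maximizing $c^\top x$, and let $A$ consist of these keys. If $q$ is similar to $c$, then $L+\Delta_X(q,x_c)\le\Lambda L$. Hence $X\subseteq J:=J(A)$.

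By the definition of $J(A)$, every row of $W^J$ has an entry at least $e^{-\Lambda L}$ at a key of $A\subseteq X$. If $L\ge\log k$, the average over $S$ is at least $e^{-\Lambda L}/k\ge\alpha$. Otherwise the definition of $L$ gives $L\ge B$, and every entry of $W^J$ is at least $e^{-2B}\ge\alpha$.
\end{proof}

\subsection{Step 3: Low-Rank Approximation}

\begin{lemma}\label{lem:rank}
For every nonempty $J\subseteq\cK$, one can compute in time $e^{O(L)}$ a matrix $\widetilde W$ of rank $O(H/L)$ that differs from $W^J$ by at most $\alpha\delta/8$ in every entry.
\end{lemma}

\begin{proof}
Choose a constant $C \geq 1$ with $e^{-CL}\le\alpha\delta/8$. Find centers for $J$, and assign each $q\in\cQ$ to a similar center. For a center $c$, let
\[
J_c=\{x\in J:\ L+\Delta_J(c,x)\le\Lambda(C+1)L\}.
\]
Let $q$ be assigned to $c$. If $x\notin J_c$, similarity gives $\Delta_J(q,x)>CL$, and we set $\widetilde W_{qx}=0$. If $x\in J_c$, similarity and the norm bounds give
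\[
0\le\Delta_J(q,x)\le b:=C_1\min\{B,L\},\qquad C_1=\Lambda^2(C+1).
\]
In this case set
\[
\widetilde W_{qx}=\sum_{j=0}^{p-1}\frac{(-\Delta_J(q,x))^j}{j!},\qquad p=\Big\lceil\frac{C_2L}{\log(2+L/B)}\Big\rceil .
\]
For a large enough constant $C_2\ge2C$, and all values of $L/B$,
\[
\frac p{eb}\ge\frac{C_2\max\{1,L/B\}}{eC_1\log(2+L/B)}\ge\sqrt{2+L/B}.
\]
The Taylor error is thus at most $b^p/p!\le(eb/p)^p\le e^{-C_2L/2}\le e^{-CL}$.

For fixed $q$, the gap $\Delta_J(q,x)$ is affine in $x$. So each row assigned to $c$ is the indicator of $J_c$ times a polynomial in $x\in\R^d$ of degree less than $p$. These rows span a space of dimension at most $p^d$. As $B\ge1$, the quantity $L/\log(2+L/B)$ is bounded away from zero. The rank is therefore at most $M_0p^d=O(H/L)$.
\end{proof}

\subsection{Step 4: Dynamic Programming}
This step applies to any $J\subseteq\cK$, any $W\in(0,1]^{\cQ\times J}$, and any $\alpha\in(0,1]$. Consider nonempty slates $S\subseteq I$ whose rounded keys lie in $J$, and put
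\[
D_q(S)=\frac1{|S|}\sum_{j\in S}W_{q\bar k_j},\qquad
Y_q(S)=\frac1{|S|}\sum_{j\in S}W_{q\bar k_j}\bar z_j,\qquad
y_i^W(S)=\frac{Y_{\bar q_i}(S)}{D_{\bar q_i}(S)} .
\]
Call $S$ \emph{heavy} if $D_q(S)\ge\alpha$ for all $q\in\cQ$.

\begin{lemma}\label{lem:dp}
Suppose we are given $\widetilde W$ of rank $r\ge1$ within $\alpha\delta/8$ of $W$ in every entry, and non-decreasing functions $\phi_i$ for $i\in I$. In time $\tau k^3(m/(\alpha\delta))^{O(r)}$, with an absolute constant in the exponent, one can list pairs $(S,\pi)$ such that:
\begin{enumerate}
\item[(a)] every listed pair satisfies $\sum_{i\in S}\phi_i(y^W_i(S))\ge\pi$;
\item[(b)] for every heavy slate $S'$, some listed pair has $\pi\ge\sum_{i\in S'}\phi_i(y_i^W(S')-2\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coordinates.} By exhaustive search, choose rows $q^1,\dots,q^r$ of $\widetilde W$ that span a parallelepiped of maximum volume. By Cramer's rule, every row $q$ is a combination of these with coefficients $\lambda_{qj}\in[-1,1]$.

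The \emph{type} of an item is the pair $(\bar k_i,\bar z_i)$. There are $T\le m(2/\delta+1)$ types. To type $t=(x,z)$ associate the vector
\[
a_t=(\widetilde W_{q^1x},\dots,\widetilde W_{q^rx},\ z\widetilde W_{q^1x},\dots,z\widetilde W_{q^rx})\in[-2,2]^{2r}.
\]
Put $\eta=\alpha\delta/(8rT)$. A slate of size $s$ with $c_t$ items of type $t$ has \emph{signature}
\[
\sigma=\sum_t\Big\lfloor\frac{c_ta_t}{s\eta}\Big\rfloor\in\mathbb Z^{2r},
\]
where the floor is taken coordinate-wise. We round once per type rather than once per item, which keeps $k$ out of the number of signatures. Every partial sum has coordinates of absolute value at most $2/\eta+T\le3/\eta$. So the partial sums take at most $\Sigma=(7/\eta)^{2r}$ values.

\emph{A signature determines the outputs.} Given $\sigma$, define
\[
\hat D_q=\eta\sum_{j=1}^r\lambda_{qj}\sigma_j,\qquad\hat Y_q=\eta\sum_{j=1}^r\lambda_{qj}\sigma_{r+j}.
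\]
For every slate $S$ with signature $\sigma$, both $|\hat D_q-D_q(S)|$ and $|\hat Y_q-Y_q(S)|$ are at most $rT\eta+\alpha\delta/8=\alpha\delta/4$.

Keep $\sigma$ only if $\hat D_q\ge\alpha/2$ for all $q$. The signature of every heavy slate is kept. Since $|Y_q(S)|\le D_q(S)$, a kept signature satisfies
\begin{equation}\label{eq:predict}
\Big|\frac{\hat Y_q}{\hat D_q}-\frac{Y_q(S)}{D_q(S)}\Big|\le\frac{|\hat Y_q-Y_q(S)|+|\hat D_q-D_q(S)|}{\hat D_q}\le\delta
\end{equation}
for every slate $S$ having that signature.

\emph{Optimizing for a fixed signature.} For each $s\in[k]$ and each kept $\sigma$, give item $i$ the profit $\pi_i=\phi_i(\hat Y_{\bar q_i}/\hat D_{\bar q_i}-\delta)$. We find a slate of size $s$ and signature $\sigma$ with maximum total profit.

The signature depends only on the counts $c_t$, so within each type we take the most profitable items. Process the types in order. The state consists of the number of items chosen and the partial signature, and a transition chooses the next count $c_t$. If state $(s,\sigma)$ is reachable at the end, list an optimal slate together with its profit $\pi$.

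Property (a) follows from \eqref{eq:predict}. For (b), take the size and signature of $S'$. Then $S'$ is feasible in the dynamic program, and \eqref{eq:predict} gives $\pi_i\ge\phi_i(y_i^W(S')-2\delta)$ for all $i\in S'$.

There are at most $k\Sigma$ pairs $(s,\sigma)$. For each, computing profits and the best $s$ items of every type takes time $O(mr+k|I|)$, and the dynamic program takes time $O(rTk^2\Sigma)$. Since $|I|\le\tau km^2$ and $r\le m$, the time bound follows.
\end{proof}

\subsection{Completing the Proof}\label{app:finish}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
For each $J\in\mathcal J$, compute $\widetilde W$ by Lemma~\ref{lem:rank}. It is nonzero, since every row of $W^J$ contains a $1$. Apply Lemma~\ref{lem:dp} with $W=W^J$ and $\phi_i(y)=f_i(y-3\delta)$. Add the pair $(\emptyset,0)$, and return the slate $S$ of a pair with the largest $\pi$.

For each $J$, the outputs $y_i^{W^J}$ equal $\bar y_i$. So Lemma~\ref{lem:dp}(a) gives $\sum_{i\in S}f_i(\bar y_i(S)-3\delta)\ge\pi$. By Lemma~\ref{lem:guess}, every nonempty slate $S'\subseteq I$ is heavy for some $J\in\mathcal J$. Lemma~\ref{lem:dp}(b) then gives $\pi\ge\sum_{i\in S'}f_i(\bar y_i(S')-5\delta)$. The case $S'=\emptyset$ holds because $\pi\ge0$.

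We have $m/(\alpha\delta)=e^{O(L)}$, $r=O(H/L)$ and $ML=O(H)$. The total time is
\[
e^{O(ML)}\cdot\tau k^3e^{O(rL)}=\tau k^3e^{O(H)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The points of $\cQ$ and $\cK$ are queries and keys of actual items, so they index a submatrix of $W'$. Scale each of its rows to have maximum $1$, and call the result $W''$. It has rank at most $r$, and all its entries are at least $\alpha=9^{-\lceil B\rceil}/3$. So every nonempty slate is heavy.

Since $|\log(1\pm\gamma)|\le2\gamma$, Lemma~\ref{lem:perturb} gives $|y_i^{W''}(S)-\bar y_i(S)|\le2\gamma$. Apply Lemma~\ref{lem:dp} once, with $J=\cK$, with $W''$ as both the matrix and its approximation, and with $\phi_i(y)=f_i(y-3\delta-2\gamma)$. Select the best pair as above. Its slate satisfies
\[
F(S)\ge\sum_{i\in S'}f_i(\bar y_i(S')-5\delta-4\gamma)\qquad\text{for all slates }S'\subseteq I .
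\]
Proposition~\ref{prop:one}(b) now gives $F(S)\ge\OPT_{\epsilon+4\gamma}$. The time is $\tau k^3(m/(\alpha\delta))^{O(r)}=\tau k^3(e^B/\epsilon)^{O(dr)}$.
\end{proof}

\end{document}
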